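# Experiment design for a partially observed nonlinear oscillator in fractional noise: a sharp threshold between polynomial and exponential accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive input design for the equation $\ddot x+k\dot x+g(\vartheta,x)=u$. The dynamics is noise-free, the position is observed on $[0,T]$ in fractional noise with $H\in[\frac12,1)$, and the input has energy at most $T$. The force $g$ is $C^1$, satisfies $xg\ge c_0x^2$, and identifies the finite-dimensional parameter $\vartheta$.

The minimax quadratic risk is governed by an explicit number $\rho(\vartheta)$, which depends only on the damping and the extreme slopes of $g$. If $\rho>1$ on the parameter set, the risk is $e^{-\Theta(T)}$ at every noise level. This includes the hardening Duffing oscillator with any damping. If $\partial_\vartheta g$ grows at most linearly, one parameter value with $\rho<1$ makes the risk of order $1/T$, and one with $\rho=1$ keeps it above $cT^{-3}$.

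The exponential upper bound extends to any dimension under conditions of stability at rest, controllability, observability and expansion. For a class of overdamped oscillators it cannot be reached with a bounded number of stages.

## 1. Introduction

### 1.1 Historical survey

Input design for linear systems is organized around the Fisher information [16]. With an energy budget proportional to the duration $T$, a stable linear system yields information proportional to $T$. The best input may depend on the unknown parameter, and a short preliminary experiment removes this difficulty [19]. For fractional noise this program was pursued in [1, 2], and by Cai and Lv [4] for the damped linear oscillator, which is our starting point. In these works design improves the constant in a risk of order $1/T$. The same order appears, up to logarithms, in the guarantees for nonlinear systems with noise in the dynamics [13, 17].

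Much less is known about the limits of design when the dynamics is nonlinear and, as in [4], only the observation is noisy. See the surveys [15, 22]. Instability is known to amplify information:

- Horbelt and Timmer [9] found exponential scaling of the precision in chaotic systems, numerically and through formulas for special cases.
- The Schalkwijk–Kailath feedback code [21] is an unstable linear system [6], with an encoder built for the purpose.
- Adaptive queries locate a discontinuity with exponential accuracy [3].

Amplification alone does not give an estimator. Hen and Merhav [8] showed that in strong noise the error in estimating the initial state of a chaotic map exceeds the Cramér–Rao bound by an exponential factor. Lalley and Nobel [11] showed that trajectories which separate and merge again prevent consistent recovery of the state. In a design problem there is a further obstacle. To keep the system on an unstable path one must know its state, and the state depends sensitively on the unknown parameter.

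We show that feedback overcomes these obstacles at every noise level, however weak the available instability. For the oscillator this leads to a sharp dichotomy, whose boundary is the classical boundary of absolute stability [14, 20]. The linear force of [4] is exceptional: among the forces $\vartheta f(x)$ considered below, every nonlinear one allows exponential accuracy when the damping is small enough. We know of no earlier minimax result of this kind.

The model is given next and the results are stated in Section 2. Section 3 constructs the experiment and proves the theorems. Two lemmas on the linearized equation are proved in Section 4.

### 1.2 The Model and Statement of the Problem

The real signal $x$ and the observation $Y$ satisfy

$$
\begin{cases}
\ddot x+k\dot x+g(\vartheta,x)=u(t), & x(0)=\dot x(0)=0,\\
dY_t=x(t)\,dt+\sigma\,dV^H_t, & Y_0=0 .
\end{cases}\tag{1}
$$

Here $V^H$ is a normalized fractional Brownian motion, and $k>0$, $\sigma>0$, $H\in[\frac12,1)$ are known. The parameter lies in a compact convex set $\mathbb K\subset\mathbb R^p$ with nonempty interior. The function $g$ is $C^1$ on a neighbourhood of $\mathbb K\times\mathbb R$. We assume throughout that there are $c_0,R>0$ such that, for all $\vartheta,\vartheta'\in\mathbb K$:

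- **(H1)** $x\,g(\vartheta,x)\ge c_0x^2$ for all $x$;
- **(H2)** $\max_{|x|\le R}|g(\vartheta,x)-g(\vartheta',x)|\ge c_0|\vartheta-\vartheta'|$.

Differentiating in the interior of $\mathbb K$ and using continuity, we get on $\mathbb K$

$$
g(\vartheta,0)=0,\quad g_\vartheta(\vartheta,0)=0,\quad g_x(\vartheta,0)\ge c_0,\quad \max_{|x|\le R}|g_\vartheta(\vartheta,x)\eta|\ge c_0|\eta|\quad(\eta\in\mathbb R^p).\tag{2}
$$

A *design with $q$ stages* uses fixed times $0=t_0<\dots<t_q=T$. The input on $[t_{j-1},t_j)$ is chosen measurably from $(Y_t)_{t\le t_{j-1}}$ and an independent random seed. For every outcome it must satisfy

$$
\int_0^Tu(t)^2\,dt\le T.\tag{3}
$$

A *procedure* is a design with any finite number of stages, together with an estimator $\hat\vartheta_T$. We want the order of

$$
\mathcal R_T=\inf_{\text{procedures}}\ \sup_{\vartheta\in\mathbb K}\mathbf E_\vartheta|\hat\vartheta_T-\vartheta|^2,\qquad T\ge1 .
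$$

The letters $c,C$ denote positive constants that do not depend on $T$ and may change from line to line.

## 2. Main Result

Let $\alpha=\inf_xg_x(\vartheta,x)$ and $\beta=\sup_xg_x(\vartheta,x)$. For $0<\zeta<1$ put

$$
\varphi(\zeta)=\frac{\zeta\arccos\zeta}{\sqrt{1-\zeta^2}},\qquad \psi(\zeta)=\frac{\zeta(\pi-\arccos\zeta)}{\sqrt{1-\zeta^2}} .
$$

Set $\varphi(1)=1$, $\varphi(\zeta)=\zeta\operatorname{arcosh}\zeta/\sqrt{\zeta^2-1}$ for $\zeta>1$, and $\psi(\zeta)=\infty$ for $\zeta\ge1$. For $b>0$ define

$$
\rho_{\rm out}(b)=b^{-1/2}e^{-\varphi(k/(2\sqrt b))},\qquad \rho_{\rm in}(b)=b^{1/2}e^{-\psi(k/(2\sqrt b))},
$$

and extend $\rho_{\rm out}$ continuously by $\rho_{\rm out}(0)=1/k$. The threshold quantity is

$$
\rho(\vartheta)=\begin{cases}
\rho_{\rm out}(\alpha)\,\rho_{\rm in}(\beta), & \alpha>0,\ \beta<\infty,\\
\max\{1,\ \rho_{\rm out}(0)\,\rho_{\rm in}(\beta)\}, & \alpha=0,\ \beta<\infty,\\
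\infty, & \alpha<0\ \text{ or }\ \beta=\infty .
\end{cases}
$$

It depends neither on $H$ nor on $\sigma$.

### 2.1 Case of $\rho\le1$ at some point

**Theorem 1.** *We always have $\mathcal R_T\le C/T$. Suppose in addition that $|g_\vartheta(\vartheta,x)|\le C(1+|x|)$ on $\mathbb K\times\mathbb R$.*

1. *If $\rho(\vartheta)<1$ for some $\vartheta\in\mathbb K$, then $\mathcal R_T\ge c/T$.*
2. *If $\rho(\vartheta)=1$ for some $\vartheta\in\mathbb K$, then $\mathcal R_T\ge c/T^3$.*

### 2.2 Case of $\rho>1$ everywhere

**Theorem 2.** *Suppose that $\rho(\vartheta)>1$ for all $\vartheta\in\mathbb K$. There are $c,C>0$, independent of $\sigma$, such that for all $T\ge1$ and $\sigma>0$*

$$
c\exp\Big(-\frac{CT}{\sigma^2}\Big)\le\mathcal R_T\le C\exp\Big(-\frac{cT}{1+\sigma^2}\Big).
$$

*The upper bound is attained with inputs bounded uniformly in $T$ and $\sigma$.*

For the direct analogue of the model of [4], the two theorems together cover every case.

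**Corollary 1.** *Let $g=\vartheta f(x)$ and $\mathbb K=[\vartheta_-,\vartheta_+]\subset(0,\infty)$, where $f\in C^1$ and $xf(x)\ge cx^2$. There is $K_f\in[0,\infty]$, depending only on $\inf f'$ and $\sup f'$, such that:*

1. *if $k^2<K_f\vartheta_-$, then $-\log\mathcal R_T\asymp T$ as $T\to\infty$;*
2. *if $k^2\ge K_f\vartheta_-$, then $\mathcal R_T\ge cT^{-3}$;*
3. *if $k^2>K_f\vartheta_-$ and $\inf f'>0$, then $\mathcal R_T\asymp1/T$.*

*Moreover, $K_f=0$ exactly when $f$ is linear, and $K_f=\infty$ exactly when $f'$ is unbounded above or somewhere negative.*

Thus $f(x)=x+\lambda x^3$ gives exponential accuracy for all $\lambda>0$, $k>0$ and $\sigma>0$.

For $p=1$, let $\mathcal J_T(\vartheta)$ be the supremum of the Fisher information over deterministic inputs satisfying (3). Efficiency in [4] means that $\sup_\vartheta\mathcal J_T(\vartheta)\mathbf E_\vartheta(\hat\vartheta_T-\vartheta)^2\to1$. Above the threshold this goal can be out of reach, in analogy with [8].

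**Corollary 2.** *Let $p=1$ and $\rho>1$ on $\mathbb K$. If $\sigma$ is large enough, then $\sup_\vartheta\mathcal J_T(\vartheta)\mathbf E_\vartheta(\hat\vartheta_T-\vartheta)^2$ grows at least exponentially in $T$ for every family of procedures.*

The two-stage method can also fail to give the right order.

**Theorem 3.** *Let $p=1$, and suppose that $g_\vartheta\ge0$ and $g_x\le k^2/4$ on $\mathbb K\times\mathbb R$. Every procedure with $q$ stages has maximal risk at least $(CqT)^{-2q}$, where $C$ does not depend on $q$.*

For example, take $k=4$, $\mathbb K=[0,\frac14]$ and $g=x+2\sin x+\vartheta\sin^2x$. Condition (H1) holds because $\sin x/x\ge-1/\pi$, and $\rho=\infty$ because $g_x(\vartheta,\pi)=-1$. Theorems 2 and 3 both apply. The minimax risk is exponentially small, two stages give at best order $T^{-4}$, and exponential accuracy needs at least $cT/\log T$ stages.

### 2.3 Case of a general system

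The upper bound in Theorem 2 comes from a result in arbitrary dimension. Consider

$$
\dot X=F(\vartheta,X,u),\qquad dY_t=h(\vartheta,X(t))\,dt+\sigma\,dV_t^H,\qquad X\in\mathbb R^n,\quad |u|\le A,\tag{4}
$$

where $F$ and $h$ are $C^1$, with $\vartheta$ ranging over a neighbourhood of $\mathbb K$. Write $z=(X,\vartheta)$ for the extended state.

A *pulse* $a$ of length $L\in\mathbb N$ is a $C^1$ input with compact support in $(0,L)$. Let $\Phi_a$ be the map it induces on extended states. The pulse is a *loop at $\vartheta$* if $\Phi_a(0,\vartheta)=(0,\vartheta)$. In that case $M_a=\Phi_a'(0,\vartheta)$ denotes the Jacobian with respect to $z$. In the following conditions all pulses are bounded by $A$.

- **(G1)** There is a compact set $\mathcal Z$, with $\{0\}\times\mathbb K\subset\mathcal Z\subset\mathbb R^n\times\mathbb K$, that no trajectory of (4) can leave. For $u=0$, $|X(t)|\le Ce^{-ct}$ uniformly over initial points in $\mathcal Z$.
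- **(G2)** For each $\vartheta\in\mathbb K$, $F(\vartheta,0,0)=0$ and the pair $(F_X,F_u)(\vartheta,0,0)$ is controllable.
- **(G3)** For any two distinct initial points in $\mathcal Z$, some pulse makes the difference of the two outputs $h$ nonconstant in time.
- **(G4)** Each $\vartheta\in\mathbb K$ has loops $a_1,\dots,a_J$ with $\sum_i\log|M_{a_i}v|>0$ for every unit vector $v\in\mathbb R^{n+p}$.

Condition (G4) is expansion on average, a notion from random dynamics [5, 7]. It is required only at the rest point. Section 4.2 shows that it follows from one unstable loop and an irreducibility property.

**Theorem 4.** *Under (G1)–(G4) there is a procedure satisfying (3) and $|u|\le A$ such that*

$$
\mathbf E|\hat\vartheta_T-\vartheta|^2\le C\exp\big(-cT/(1+\sigma^2)\big)
$$

*for every $(X(0),\vartheta)\in\mathcal Z$. The constants do not depend on $\sigma$, and $X(0)$ need not be known.*

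**Remark 1.** The exponential bounds use the absence of noise in the state equation. The procedure keeps an exponentially large grid, and we make no claim about computational cost. The exact exponent, and the exact order in case 2 of Theorem 1, are not determined here.

## 3. Preliminary Results

### 3.1 Transformation of the Model

We first reduce the fractional noise to independent noise. Fix $d\in\mathbb N$, let $\phi(t)=(\sqrt2\cos\pi jt)_{j=1}^d$, and put

$$
\Pi_iy=\int_i^{i+1}\phi(t-i)\,y(t)\,dt\in\mathbb R^d .
$$

If a continuous function $y$ is nonconstant on $[0,L]$, $L\in\mathbb N$, then $\Pi_iy\ne0$ for some $i<L$ and all large $d$.

**Lemma 3.1.** *There is a constant $C_H$ such that, with $s^2=C_H(1+\sigma^2)$, one can compute at each integer time $i+1\le T$, from $Y$ and the seed, a vector*

$$
y_i=\Pi_ih(\vartheta,X(\cdot))+s\,\varepsilon_i ,
$$

*where the $\varepsilon_i$ are independent standard Gaussian vectors that do not depend on the input.*

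*Proof.* Let $\Sigma$ be the joint covariance of the vectors $\int_i^{i+1}\phi(t-i)\,dV^H_t$. A linear combination of their entries with coefficient vector $v$ has the form $\int f\,dV^H$, with $\|f\|_2=|v|$. The primitive $f_1$ of $f$ vanishes at all integers, so $\|f_1\|_2\le\|f\|_2$. Since $|\omega|^{1-2H}\le1+\omega^{-2}$,

$$
\operatorname{Var}\int f\,dV^H=c_H\int|\hat f(\omega)|^2|\omega|^{1-2H}d\omega\le C(\|f\|_2^2+\|f_1\|_2^2)\le C_H|v|^2 .
$$

Hence $s^2I-\sigma^2\Sigma$ is a covariance matrix. Draw in advance an independent centered Gaussian vector with this covariance, and add its $i$-th block to $\int_i^{i+1}\phi(t-i)\,dY_t$. ∎

The procedures constructed below use only the $y_i$ and further independent randomization.

We also need an energy estimate for (1). With $X=(x,\dot x)$, let

$$
\mathcal E=\tfrac12\big(\dot x+\tfrac k2x\big)^2+\tfrac{k^2}8x^2+\int_0^xg(\vartheta,y)\,dy .
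$$

By (H1), $\mathcal E\ge c|X|^2$ and

$$
\dot{\mathcal E}=-\tfrac k2\dot x^2-\tfrac k2\,xg(\vartheta,x)+u\big(\dot x+\tfrac k2x\big)\le-c|X|^2+Cu^2.\tag{5}
$$

So solutions are global, and under (3)

$$
\int_0^T(x^2+\dot x^2)\,dt\le CT\qquad\text{for all }\vartheta\in\mathbb K.\tag{6}
$$

### 3.2 Likelihood function and the information bounds

The fundamental martingale [10, 18] gives a causal and causally invertible transformation of $Y$ into

$$
Z_t=\int_0^t(Qx)(\tau)\,d\tau+\sigma W_t .
$$

Here $W$ is a Brownian motion and $Q$ is a causal linear operator. The quantity $\int_0^T(Qy)^2dt$ is the squared Cameron–Martin norm of $\int_0^\cdot y$ for $V^H$ on $[0,T]$. For $y\in C^1[0,T]$ and $T\ge1$,

$$
\int_0^T(Qy)^2dt\le C\int_0^T(y^2+\dot y^2)\,dt.\tag{7}
$$

To see this, extend $y$ to $\mathbb R$ with comparable Sobolev norm, by reflection and a cutoff. The spectral density of the noise is proportional to $|\omega|^{1-2H}$. The squared Cameron–Martin norm on $\mathbb R$ is therefore proportional to $\int|\hat y|^2|\omega|^{2H-1}d\omega$, and $|\omega|^{2H-1}\le1+\omega^2$. Restriction to $[0,T]$ does not increase this norm.

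Let $\mathbf P$ and $\mathbf P'$ be the laws of the seed and $Z$ under two nonanticipating drifts $\mu$ and $\mu'$, both bounded in $L^2[0,T]$ uniformly over outcomes. Girsanov's theorem gives the Kullback–Leibler divergence

$$
\mathrm{KL}(\mathbf P\,|\,\mathbf P')=\frac1{2\sigma^2}\,\mathbf E\int_0^T(\mu-\mu')^2dt.\tag{8}
$$

Write $x^\vartheta$ for the response, under the parameter $\vartheta$, to the input produced by the design. By (6) and (7), formula (8) applies to the drifts $Qx^\vartheta$. We use the two-point, Pinsker and Fano inequalities in their standard forms [24, Chapter 2].

**Remark 2.** In [4] the energy is measured, up to normalization, by $\int|Qu|^2dt$. This agrees with (3) for $H=\frac12$. The inputs in our upper bounds are concatenations of rests and finitely many fixed pulses. By (7) they also meet the constraint of [4] once the experiment is shortened by a constant factor. Our lower bounds refer to (3).

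### 3.3 The linearized equation

The following two lemmas are proved in Section 4. The first is the classical test of absolute stability in the plane [14, 20], in the form we need. Let $\mathsf A_b=\begin{pmatrix}0&1\\-b&-k\end{pmatrix}$.

**Lemma 3.2.** *Fix $\vartheta\in\mathbb K$.*

1. *If $\rho\le1$, there are $C$ and $\gamma\ge0$ with the following property. For every continuous $b(\cdot)$ with values in $[\alpha,\beta]$, the transition matrix of $\ddot\xi+k\dot\xi+b(t)\xi=0$ from time $\tau$ to time $t\ge\tau$ has norm at most $Ce^{-\gamma(t-\tau)}$. If $\rho<1$, one can take $\gamma>0$.*
2. *If $\rho>1$, there are values $b_1,b_2$ of $g_x(\vartheta,\cdot)$ and times $t_1,t_2\ge0$ such that $e^{t_2\mathsf A_{b_2}}e^{t_1\mathsf A_{b_1}}$ has a real eigenvalue of modulus greater than one.*

**Lemma 3.3.** *Suppose that $\rho>1$ on $\mathbb K$. There are $A_0,L_*,c>0$ such that every $\vartheta\in\mathbb K$ has loops $a_1,\dots,a_J$ for (1), of amplitude at most $A_0$ and length at most $L_*$, with*

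$$
\frac1J\sum_{i=1}^J\log|M_{a_i}v|\ge c\qquad\text{for all unit }v\in\mathbb R^{2+p}.
$$

Loops for (1) are easy to produce. If $r\in C_c^\infty(0,L)$, then

$$
u_{\vartheta,r}=\ddot r+k\dot r+g(\vartheta,r)\tag{9}
$$

is a loop at $\vartheta$ with response $x=r$. We fix $r_*\in C_c^\infty(0,1)$ whose range contains $[-R,R]$.

### 3.4 Proof of Theorem 1

**Lower bounds.** Let $\rho(\vartheta)\le1$ and $\vartheta'\in\mathbb K$. For a common input, the difference $\delta=x^\vartheta-x^{\vartheta'}$ has zero initial data and satisfies

$$
\ddot\delta+k\dot\delta+b(t)\delta=e(t),\qquad b=\int_0^1g_x(\vartheta,x^{\vartheta'}+\tau\delta)\,d\tau,\qquad e=g(\vartheta',x^{\vartheta'})-g(\vartheta,x^{\vartheta'}).\tag{10}
$$

The coefficient $b$ takes values in $[\alpha,\beta]$. The growth assumption and (6) give $\int_0^Te^2\le CT|\vartheta-\vartheta'|^2$.

By Lemma 3.2 and Young's convolution inequality,

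$$
\int_0^T(\delta^2+\dot\delta^2)\,dt\le CT^{j}|\vartheta-\vartheta'|^2,
$$

with $j=1$ if $\rho<1$ and $j=3$ if $\rho=1$. Choose $|\vartheta-\vartheta'|=cT^{-j/2}$ with $c$ small. By (7) and (8), the divergence between the two laws is at most $1/8$ for every design. The two-point inequality gives $\mathcal R_T\ge cT^{-j}$.

**Upper bound.** Apply $u_{\vartheta,r_*}$ to the system at rest. By (H2), the response under $\vartheta'\ne\vartheta$ differs from $r_*$. The difference vanishes at time $0$, so it is nonconstant. Similarly, by (2), the derivative of the response at $\vartheta$ in any direction $\eta\ne0$ is nonconstant.

We now use compactness twice: first for the pairs $(\vartheta,\eta)$ with $|\eta|=1$, which handles nearby parameters, and then for the remaining pairs $(\vartheta,\vartheta')$. We obtain finitely many such pulses and an integer $d$ for which the vector $G(\vartheta)$ of all their statistics $\Pi_0x^\vartheta$ satisfies

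$$
|G(\vartheta)-G(\vartheta')|\ge2c_1|\vartheta-\vartheta'|,\qquad c_1>0 .
$$

Apply these pulses cyclically, each followed by $L$ units of rest, for $N=\lfloor cT\rfloor$ cycles. During a rest, $X$ tends to zero by (5). The derivative $\xi=\partial_\vartheta x$ solves

$$
\ddot\xi+k\dot\xi+g_x(\vartheta,x)\xi=-g_\vartheta(\vartheta,x).
$$

By (2), the coefficient tends to a limit at least $c_0$ and the right side tends to zero. So $(\xi,\dot\xi)\to0$, uniformly over $\mathbb K$ and bounded initial data.

By induction over the pulses, if the integer $L$ is large, the state at the start of every pulse is as small as we like in $C^1(\mathbb K)$. Average the statistics of Lemma 3.1 over the cycles. The mean $\bar G$ of the average is then within $c_1$ of $G$ in $C^1(\mathbb K)$. Since $\mathbb K$ is convex, $|\bar G(\vartheta)-\bar G(\vartheta')|\ge c_1|\vartheta-\vartheta'|$.

The error of the minimum distance estimator is at most $2/c_1$ times the norm of the averaged noise. Its risk is therefore at most $C/N$. ∎

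### 3.5 Proof of Theorem 4

We divide the experiment into a large but fixed number of rounds of $\ell$ steps, separated by long rests. A rest erases all amplification. Hence a grid of $e^{O(\ell)}$ parameter values represents the whole model, and a forecaster using this grid mispredicts the state at only $O(\ell)$ steps in total. With enough rounds this is a small fraction of all steps. At the other steps the input expands small differences, so only values exponentially close to the truth can follow the predictions.

The forecaster uses exponential weights [12], the square root of the likelihood [25], and sampling from the weights [23].

#### 3.5.1 One step

For a pulse $a$ of length $L$, let $G_a(z)\in\mathbb R^{dL}$ collect the vectors $\Pi_ih$, $0\le i<L$, along the trajectory starting from $z$. For $z\ne z'$ put

$$
\Lambda_a(z,z')=\log\frac{|\Phi_az-\Phi_az'|}{|z-z'|}.
$$

**Lemma 3.4.** *There are a finite set $\mathcal A$ of pulses bounded by $A$, an integer $d$, constants $B\ge1$ and $\epsilon,\kappa\in(0,1)$, and probabilities $\nu_{\hat z}$ on $\mathcal A$, measurable in $\hat z\in\mathcal Z$, such that for all $\hat z\in\mathcal Z$ and distinct $z,z'\in\mathcal Z$:*

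- **(a)** *$|\Lambda_a(z,z')|\le B$ and $|G_a(z)-G_a(z')|\le B|z-z'|$ for all $a\in\mathcal A$;*
- **(b)** *$\sum_a\nu_{\hat z}(a)\Lambda_a(z,z')\ge1$ if $|z-\hat z|\le\epsilon$ and $|z'-\hat z|\le\epsilon$;*
- **(c)** *$\nu_{\hat z}\{a:|G_a(z)-G_a(z')|\ge\kappa\}\ge\kappa$ if $|z-z'|\ge\epsilon$.*

*Proof.* Fix $z_0=(X_0,\vartheta_0)\in\mathcal Z$. By (G2), there is a finite-dimensional space of pulses of length one that the linearized endpoint map at rest sends onto $\mathbb R^n$. By the implicit function theorem, every small state can be steered exactly to $0$ by a small pulse. Resting first and using (G1), we obtain a pulse $a_*$ with $\Phi_{a_*}z_0=(0,\vartheta_0)$.

By (G4) and compactness of the sphere, a uniformly chosen loop among $a_1,\dots,a_J$ raises the logarithm of the norm of any nonzero vector by at least some $c>0$ on average. Let $\mu_{z_0}$ be the law of $a_*$ followed by $L$ independent such loops. For large $L$ and every unit $v$,

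$$
\sum_a\mu_{z_0}(a)\log|\Phi_a'(z_0)v|\ge cL-\log\|\Phi_{a_*}'(z_0)^{-1}\|\ge4 .
$$

These finitely many maps are $C^1$ with invertible derivative. Hence $\sum_a\mu_{z_0}(a)\Lambda_a(z,z')\ge3$ for distinct $z,z'$ in an open ball around $z_0$.

Cover $\mathcal Z$ by finitely many of these balls. Choose $\epsilon<\min(1,\operatorname{diam}\mathcal Z)$ so that every closed $\epsilon$-ball of $\mathcal Z$ lies in one of them. Let $\tilde\mu_{\hat z}$ be the law attached to the first member of the cover that contains the $\epsilon$-ball around $\hat z$.

The pairs with $|z-z'|\ge\epsilon$ form a compact set. By (G3) and continuity, there are a finite set $\mathcal B$ of pulses, an integer $d$ and $\kappa>0$ such that $\max_{a\in\mathcal B}|G_a(z)-G_a(z')|\ge\kappa$ on this set.

Let $\mathcal A$ consist of $\mathcal B$ and the supports of the laws $\tilde\mu_{\hat z}$. Gronwall's inequality, applied forward and backward in time, gives (a). Finally put

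$$
\nu_{\hat z}=(1-\tau)\tilde\mu_{\hat z}+\tau\,\mathrm{Unif}(\mathcal B),\qquad \tau=\frac2{3+B}.
$$

Then $3(1-\tau)-B\tau=1$, which gives (b). Decreasing $\kappa$ so that $\kappa\le\tau/|\mathcal B|$ gives (c). ∎

None of these objects depends on $\sigma$ or $T$.

#### 3.5.2 The procedure

Let $m,\ell\ge1$ be integers, chosen below. Put $N=m\ell$ and $\Delta=e^{-(B+1)\ell}$. Let $\mathbb G\subset\mathbb K$ be a $\Delta$-net with

$$
|\mathbb G|\le Ce^{p(B+1)\ell}.\tag{11}
$$

By (G1) there is an integer $L_0$, independent of $\ell$, such that $|X|\le\Delta$ after any rest of length $L_0\ell$.

The experiment has $m$ rounds. Each consists of such a rest followed by $\ell$ steps, and the steps are numbered $j=1,\dots,N$. For each $\vartheta\in\mathbb G$ we simulate a copy of the system, started at $(0,\vartheta)$ and driven by the applied input. Let $z_j^\vartheta$ be its extended state at the start of step $j$. Step $j$ is as follows.

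1. Draw a grid point from the probability $\pi_j$ proportional to
$$
w_j(\vartheta)=\exp\Big(-\frac1{4s^2}\sum_{i<j}|O_i-G_{a_i}(z_i^\vartheta)|^2\Big).
$$
Let $\hat z_j$ be the current extended state of its copy.
2. Draw $a_j$ from $\nu_{\hat z_j}$ and apply it. Let $O_j$ collect the vectors of Lemma 3.1 recorded during this pulse.

Given the past and these two draws, $O_j$ is Gaussian with covariance $s^2I$, and its mean is $G_{a_j}$ evaluated at the true extended state.

The estimator $\hat\vartheta_T$ is a grid point that minimizes the number of misses

$$
\operatorname{miss}(\vartheta)=\#\{j\le N:\ |z_j^\vartheta-\hat z_j|>\epsilon\}.
$$

We first work under the law $\mathbf P^*$ for which the true system is the copy of some $\vartheta^*\in\mathbb G$. Write $z_j^*=z_j^{\vartheta^*}$. Let $\mathcal F_j$ be generated by the draws and observations before step $j$, and let $\mathcal F_j'$ contain $\hat z_j$ as well.

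#### 3.5.3 The true value is rarely missed

Put $S_j=\sum_{\vartheta\in\mathbb G}w_j(\vartheta)/w_j(\vartheta^*)$. Then $S_j\ge1$ and $S_1=|\mathbb G|$. For a standard Gaussian vector $\varepsilon$ and a fixed vector $v$,

$$
\mathbf E\exp\Big(-\frac{|s\varepsilon-v|^2-|s\varepsilon|^2}{4s^2}\Big)=e^{-|v|^2/(8s^2)} .
$$

Let $p_j=\pi_j\{\vartheta:|z_j^\vartheta-z_j^*|>\epsilon\}$ and $\iota=\kappa(1-e^{-\kappa^2/(8s^2)})$. Property (c) gives

$$
\mathbf E^*[S_{j+1}\mid\mathcal F_j']=S_j\sum_{\vartheta,a}\pi_j(\vartheta)\nu_{\hat z_j}(a)\,e^{-|G_a(z_j^\vartheta)-G_a(z_j^*)|^2/(8s^2)}\le S_j(1-\iota p_j).
$$

The indicator $I_j$ of the event $|\hat z_j-z_j^*|>\epsilon$ is $\mathcal F_j'$-measurable and has mean $p_j$ given $\mathcal F_j$. Therefore

$$
\mathbf E^*[(1+\iota)^{I_j}S_{j+1}\mid\mathcal F_j]\le(1+\iota p_j)(1-\iota p_j)S_j\le S_j .
$$

Iterating, we get $\mathbf E^*(1+\iota)^{\operatorname{miss}(\vartheta^*)}\le|\mathbb G|$. With $\gamma=1/(8+8B)$, it follows that

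$$
\mathbf P^*\{\operatorname{miss}(\vartheta^*)>\gamma N\}\le|\mathbb G|(1+\iota)^{-\gamma N}.\tag{12}
$$

#### 3.5.4 Rarely missed values are close to the true value

For a grid point $\vartheta\ne\vartheta^*$, let $\Lambda_j=\Lambda_{a_j}(z_j^\vartheta,z_j^*)$ and $\bar\Lambda_j=\mathbf E^*[\Lambda_j\mid\mathcal F_j']$. By (a) and the Azuma–Hoeffding inequality,

$$
\mathbf P^*\Big\{\sum_{j\le N}(\Lambda_j-\bar\Lambda_j)<-\frac N4\ \text{ for some }\vartheta\ne\vartheta^*\Big\}\le|\mathbb G|e^{-N/(32B^2)}.\tag{13}
$$

Suppose that neither of the events in (12) and (13) occurs, and that $\hat\vartheta_T\ne\vartheta^*$. Take $\vartheta=\hat\vartheta_T$. Both $\vartheta^*$ and $\hat\vartheta_T$ have at most $\gamma N$ misses. By (b), $\bar\Lambda_j\ge1$ at all but at most $2\gamma N$ steps, and $\bar\Lambda_j\ge-B$ at the remaining steps. Hence

$$
\sum_{j\le N}\Lambda_j\ge N-2\gamma N(1+B)-\frac N4=\frac{m\ell}2 .
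$$

Within each round the sum telescopes. The distance between the two extended states is at least $|\hat\vartheta_T-\vartheta^*|$ before the first step and at most $\operatorname{diam}\mathcal Z$ after the last. So

$$
\frac{m\ell}2\le m\log\frac{\operatorname{diam}\mathcal Z}{|\hat\vartheta_T-\vartheta^*|}.
$$

Thus the event $E=\{|\hat\vartheta_T-\vartheta^*|>e^{-\ell/2}\operatorname{diam}\mathcal Z\}$ is contained in the union of the events in (12) and (13).

We have $\iota\ge c/(1+\sigma^2)$. Take $m=\lceil C_1(1+\sigma^2)\rceil$ with $C_1$ large. Since the bound (11) does not involve $m$, we obtain

$$
\mathbf P^*(E)\le Ce^{-2\ell}.\tag{14}
$$

#### 3.5.5 Parameters off the grid

Let $(X(0),\vartheta)\in\mathcal Z$ be arbitrary, with law $\mathbf P$ and extended states $z_j$. Choose $\vartheta^*\in\mathbb G$ within $\Delta$ of $\vartheta$.

For any common input, the true extended state and the copy of $\vartheta^*$ are within $3\Delta$ after each rest. By (a), at every step,

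$$
|z_j-z_j^*|\le3\Delta e^{B\ell}=3e^{-\ell},\qquad |G_{a_j}(z_j)-G_{a_j}(z_j^*)|\le3Be^{-\ell}.
$$

Consider the two laws of the draws and the observations $O_j$. They differ only through these conditional Gaussian means, so

$$
\mathbf E^*\Big(\frac{d\mathbf P}{d\mathbf P^*}\Big)^2\le\exp\big(9B^2m\ell e^{-2\ell}/s^2\big)\le C ,
$$

because $m\le Cs^2$. By the Cauchy–Schwarz inequality and (14), $\mathbf P(E)\le Ce^{-\ell}$. Since $\mathbb K$ is bounded, $\mathbf E|\hat\vartheta_T-\vartheta|^2\le Ce^{-\ell}$.

The experiment lasts at most $C_2m\ell$, where $C_2$ is $L_0$ plus the largest pulse length. Take

$$
\ell=\Big\lfloor\frac{T}{C_2\,m\max(1,A^2)}\Big\rfloor
$$

and set $u=0$ afterwards. The experiment then ends by time $T$ and satisfies (3), and $e^{-\ell}\le C\exp(-cT/(1+\sigma^2))$. All decisions are taken at integer times, so this is a design in the sense of Section 1.2. If $\ell=0$, any estimator with values in $\mathbb K$ satisfies the bound. ∎

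### 3.6 Proof of Theorem 2 and of the corollaries

**Upper bound.** We check (G1)–(G4) for (1). Let $A$ exceed $A_0$ and the amplitudes of all the pulses $u_{\vartheta,r_*}$, $\vartheta\in\mathbb K$. Lemma 3.3 gives (G4), and (G2) is immediate.

By (5), the set $\mathcal Z=\{(X,\vartheta):\vartheta\in\mathbb K,\ \mathcal E\le C_3\}$ is compact and invariant when $C_3$ is large. On it $\mathcal E\le C|X|^2$, so (5) gives exponential decay for $u=0$. This is (G1).

For (G3), first let $X\ne X'$ and take $u=0$. The difference of the outputs tends to zero and is not identically zero. It is therefore nonconstant on some $[0,L]$.

Now let $X=X'$ and $\vartheta\ne\vartheta'$. Steer $(X,\vartheta)$ to rest as at the start of the proof of Lemma 3.4, which uses only (G1) and (G2). Then apply $u_{\vartheta,r_*}$. A constant difference of outputs would be zero. This would force $g(\vartheta,\cdot)=g(\vartheta',\cdot)$ on $[-R,R]$, contrary to (H2). So Theorem 4 applies.

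**Lower bound.** By (6)–(8), the divergence of each $\mathbf P_\vartheta$ from the law with zero drift is at most $D=CT/\sigma^2$, for every design. Take $n=\lceil4e^{2D}\rceil$ points of $\mathbb K$ on a segment, spaced $c/n$ apart. By Fano's inequality, any test among them has average error probability at least $1-(D+\log2)/\log n\ge\frac12$. Hence $\mathcal R_T\ge cn^{-2}\ge ce^{-4D}$. ∎

**Proof of Corollary 1.** Conditions (H1) and (H2) hold. If $f'$ is unbounded above or somewhere negative, then $\rho=\infty$, and we set $K_f=\infty$. Otherwise $f'$ is bounded, so the growth assumption of Theorem 1 holds.

The function $\psi$ is strictly increasing on $(0,1)$. The function $\varphi$ is strictly increasing, since $\varphi(\cos t)=t\cot t$ and $\varphi(\cosh t)=t\coth t$. So $\rho_{\rm out}(\alpha)\rho_{\rm in}(\beta)$ is a continuous function of $k^2/\vartheta$ that decreases strictly until it reaches zero. Its limit at $0$ is $(\sup f'/\inf f')^{1/2}\in[1,\infty]$, which equals one only for linear $f$.

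Let $K_f$ be the point where this function equals one, with $K_f=0$ in the linear case. Theorems 1 and 2 give the three statements. ∎

**Proof of Corollary 2.** Fix $\vartheta$ and let $\xi=\partial_\vartheta x$. The vector $(\xi,\dot\xi,1)$ starts at $(0,0,1)$, and a loop $a$ multiplies it by $M_a$. By Lemma 3.3, we can always choose a loop that multiplies its norm by at least $e^c$. So for large $T$ some deterministic input satisfying (3) gives $X=0$ and $|(\xi,\dot\xi)|\ge e^{cT}$ at an integer time $i\le T-1$.

Let $u=0$ afterwards. Then $\ddot\xi+k\dot\xi+g_x(\vartheta,0)\xi=0$, and this equation has no nonzero constant solution. By compactness, for a large fixed $d$, we have $|\Pi_i\xi|\ge ce^{cT}$ uniformly in $\vartheta$.

The Fisher information of $Y$ is at least that of $y_i$, which is $|\Pi_i\xi|^2/s^2$. Thus $\inf_\vartheta\mathcal J_T(\vartheta)\ge ce^{cT}/(1+\sigma^2)$, with $c$ independent of $\sigma$. Multiplying by the lower bound of Theorem 2 proves the claim. ∎

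### 3.7 Proof of Theorem 3

Rescale so that $\mathbb K=[0,1]$. For $\vartheta<\vartheta'$ and a common input, equation (10) has $e\ge0$ and $b\le k^2/4$. With $\chi=\dot\delta+k\delta/2$ it reads

$$
\dot\delta=-\tfrac k2\delta+\chi,\qquad \dot\chi=-\tfrac k2\chi+\big(\tfrac{k^2}4-b\big)\delta+e .
$$

The off-diagonal coefficients and the forcing are nonnegative, so $\delta,\chi\ge0$. Thus $x^\vartheta(t)$ and $\dot x^\vartheta(t)+kx^\vartheta(t)/2$ are nonincreasing in $\vartheta$.

For a monotone function, the sum of squared increments over disjoint intervals is at most the square of the total increment. By (6) and (7), for any fixed input satisfying (3) and any disjoint intervals $[\vartheta_i,\vartheta_i']$,

$$
\sum_i\int_0^T\big(Qx^{\vartheta_i}-Qx^{\vartheta_i'}\big)^2dt\le CT.\tag{15}
$$

Fix an integer $n\ge2$, and let $[\vartheta]_j$ be $\vartheta$ truncated to $j$ digits in base $n$. Define an auxiliary law $\tilde{\mathbf P}_\vartheta$ by keeping the design and giving $Z$ the drift $Qx^{[\vartheta]_j}$ during stage $j$. Here $x^{[\vartheta]_j}$ is the response to the whole input applied so far. By (8),

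$$
\mathrm{KL}(\tilde{\mathbf P}_\vartheta\,|\,\mathbf P_\vartheta)=\frac1{2\sigma^2}\sum_{j=1}^q\tilde{\mathbf E}_\vartheta\int_{t_{j-1}}^{t_j}\big(Qx^{[\vartheta]_j}-Qx^{\vartheta}\big)^2dt .
$$

Let $\vartheta$ be uniform on $[0,1]$. Under $\tilde{\mathbf P}_\vartheta$, the law of the input on $[0,t_j)$ depends only on the first $j-1$ digits of $\vartheta$. Fix all digits except the $j$-th. As that digit varies, the $n$ intervals with endpoints $[\vartheta]_j$ and $\vartheta$ are disjoint. Apply (15) to the input extended by zero after $t_j$. It shows that the average of the $j$-th term is at most $CT/n$.

Choose $n=\lceil C_4qT\rceil$ so that the average divergence is at most $1/8$. By Pinsker's inequality, the two joint laws of the parameter and the data are within $1/4$ in total variation.

Under the auxiliary law, given the data and $[\vartheta]_q$, the parameter is uniform on an interval of length $n^{-q}$. So the event $|\hat\vartheta_T-\vartheta|\ge n^{-q}/4$ has probability at least $1/2$ under that law, and at least $1/4$ under the true one. The maximal risk is therefore at least $n^{-2q}/64$. ∎

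## 4. Proof of Lemma 3.2 and Lemma 3.3

### 4.1 The extremal oscillation: proof of Lemma 3.2

Solving $\ddot\xi+k\dot\xi+b\xi=0$ for constant $b$ gives the meaning of the two factors in $\rho$.

- The solution with $(\xi,\dot\xi)(0)=(0,1)$ rises to the height $\rho_{\rm out}(b)$. It does so in finite time if $b>0$.
- The solution with $(\xi,\dot\xi)(0)=(1,0)$ first crosses zero with speed $\rho_{\rm in}(b)$ if $4b>k^2$. Otherwise it never crosses zero, and $\rho_{\rm in}(b)=0$.

#### 4.1.1 The case of $\rho\le1$

Here $0\le\alpha\le\beta<\infty$ and $\rho_{\rm out}(\alpha)\rho_{\rm in}(\beta)\le1$. Let $\xi$ be a nonzero solution with coefficient $b(t)\in[\alpha,\beta]$. Its zeros are isolated. Consider two consecutive zeros, crossed with speeds $v_0$ and $v_1$, with $\xi>0$ between them, say. There $e^{kt}\dot\xi$ is nonincreasing. So $\xi$ rises strictly to a maximum $\xi_*$, possibly stays there, and then falls strictly.

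On each monotone part, regard the speed $v=|\dot\xi|$ as a function of $\xi\in[0,\xi_*)$. On the rising part,

$$
\frac{dv}{d\xi}=-k-\frac{b\,\xi}v\le-k-\frac{\alpha\xi}v,\qquad v(0)=v_0 .
$$

The solution of the comparison equation vanishes at $\xi=\rho_{\rm out}(\alpha)v_0$. Hence $\xi_*\le\rho_{\rm out}(\alpha)v_0$. On the falling part,

$$
\frac{dv}{d\xi}=k-\frac{b\,\xi}v\ge k-\frac{\beta\xi}v,\qquad v(0)=v_1 .
$$

The solution of this comparison equation stays positive for $\xi<v_1/\rho_{\rm in}(\beta)$, and for all $\xi$ if $\rho_{\rm in}(\beta)=0$. Since $v\to0$ at $\xi_*$, we get $v_1\le\rho_{\rm in}(\beta)\xi_*\le v_0$. So the speeds at successive zeros do not increase.

From any time $\tau$ until the next zero, if there is one, monotonicity of $e^{kt}\dot\xi$ gives $|\xi|\le|\xi(\tau)|+|\dot\xi(\tau)|/k$. At all times $t\ge\tau$,

$$
|\dot\xi(t)|\le|\dot\xi(\tau)|+\frac\beta k\sup_{[\tau,t]}|\xi| .
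$$

These two inequalities bound the speed at the first zero, and hence at all later zeros, by $C|(\xi,\dot\xi)(\tau)|$. Applying them again bounds the whole solution in the same way. This proves the claim with $\gamma=0$.

If $\rho<1$, then $\alpha>0$. The function $e^{\gamma t}\xi$ solves the same type of equation, with $k$ replaced by $k-2\gamma$ and $b$ replaced by $b-k\gamma+\gamma^2$. The product $\rho_{\rm out}(\alpha)\rho_{\rm in}(\beta)$ is continuous in $(k,\alpha,\beta)$. So the bound just proved applies to $e^{\gamma t}\xi$ for small $\gamma>0$.

#### 4.1.2 The case of $\rho>1$

If $\alpha<0$, take a negative value $b_1$ of $g_x$. Then $\mathsf A_{b_1}$ has a positive eigenvalue, and $t_1=1$, $t_2=0$ will do.

Otherwise, the range of $g_x(\vartheta,\cdot)$ is an interval in $[0,\infty)$ containing a positive number. Both $\rho_{\rm out}$ and $\rho_{\rm in}$ are continuous, and $\rho_{\rm in}(b)\to\infty$ as $b\to\infty$. So there are positive values $b_1,b_2$ of $g_x$ with $\rho_{\rm out}(b_1)\rho_{\rm in}(b_2)>1$. Starting from $(0,1)$, use $b_1$ until the maximum and $b_2$ until the next zero. The resulting matrix sends $(0,1)$ to $-\rho_{\rm out}(b_1)\rho_{\rm in}(b_2)\,(0,1)$. ∎

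### 4.2 Expansion of all directions: proof of Lemma 3.3

Fix $\vartheta$ and omit it from the notation. Along a path $x=r(t)$, variations $v=(v_1,v_2,\eta)\in\mathbb R^{D}$, $D=2+p$, satisfy $\dot v=\mathbf A(r(t))v$, where

$$
\mathbf A(x)v=\big(v_2,\ -g_x(x)v_1-kv_2-g_\vartheta(x)\eta,\ 0\big).
$$

Let $\mathcal S$ be the semigroup of all products $e^{t_j\mathbf A(x_j)}\cdots e^{t_1\mathbf A(x_1)}$ with $t_i\ge0$ and $x_i\in\mathbb R$. Its elements are block triangular, with the identity as lower diagonal block.

By Lemma 3.2, there are $M_0\in\mathcal S$, a real $\lambda$ with $|\lambda|>1$, and a unit row vector $l$ with $lM_0=\lambda l$. The first two entries of $l$ are not both zero, since otherwise $lM_0=l$.

**Step 1: the subspace $U=\{v:\ lMv=0\text{ for all }M\in\mathcal S\}$ is zero.**

This subspace is invariant under $\mathcal S$, hence under every $\mathbf A(x)$. It does not contain the basis vector $e_2$. Otherwise it would also contain $\mathbf A(0)e_2=e_1-ke_2$, and we would have $le_1=le_2=0$.

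For $v\in U$, the vector $(\mathbf A(x)-\mathbf A(0))v$ lies in $U$ and is a multiple of $e_2$. So it vanishes, and by (2)

$$
(g_x(x)-g_x(0))v_1+g_\vartheta(x)\eta=0\qquad\text{for all }x\in\mathbb R,\ v\in U.\tag{16}
$$

The function $g_x$ is not constant, since $\alpha=\beta>0$ gives $\rho<1$. Applying (16) to

$$
\mathbf A(0)v=(v_2,\,-g_x(0)v_1-kv_2,\,0)
$$

therefore gives $v_2=0$. So every vector of $U$ has second entry zero. For $\mathbf A(0)v$ this means $v_1=0$. Then (16) and (2) give $\eta=0$.

**Step 2: for finitely many nonzero vectors $v^{(i)}$, some $M\in\mathcal S$ has $lMv^{(i)}\ne0$ for all $i$.**

By Step 1, for each $i$ there is a product that works for $v^{(i)}$. Concatenate these products and regard all their times as variables $t$. Each function $t\mapsto lM(t)v^{(i)}$ is real analytic. It is not identically zero, as one sees by setting the times of the other products to zero. The product of these functions is then nonzero at some point with positive coordinates.

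**Step 3: expansion on average.**

We choose $M_1,M_2,\ldots\in\mathcal S$ so that any $D$ of the rows $lM_i$ are linearly independent. For every set of at most $D-1$ rows already chosen, pick a nonzero vector annihilated by all of them. Step 2, applied to these vectors, gives the next matrix.

Since $1$ is an eigenvalue of $M_0$, we have $\|M_0^{-1}\|\ge1$. Fix $J>D$ with

$$
c_2:=(J-D)\log|\lambda|-D\log\|M_0^{-1}\|>0 .
$$

For a unit vector $v$, at most $D-1$ of the numbers $|lM_iv|$, $1\le i\le J$, vanish. The $D$-th smallest of them is thus a positive continuous function on the sphere, bounded below by some $c_3>0$. For every integer $j\ge1$, at least $J-D$ indices $i$ therefore satisfy

$$
|M_0^jM_iv|\ge|lM_0^jM_iv|\ge c_3|\lambda|^j .
$$

All indices satisfy $|M_0^jM_iv|\ge\|M_0^{-1}\|^{-j}\|M_i^{-1}\|^{-1}$. Summing the logarithms, we get

$$
\sum_{i=1}^J\log|M_0^jM_iv|\ge c_2j-C\qquad\text{for all unit }v,\tag{17}
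$$

with $C$ independent of $j$.

**Step 4: realization by loops.**

Multiply each matrix $M_0^jM_i$ on the left by $e^{t\mathbf A(0)}$, with $t\in[0,1]$ chosen so that its total time $L_i$ is an integer. This changes only the constant $C$ in (17). Fix $j$ so that the right side is at least $3J$.

Each of the resulting matrices is the transition matrix of $\dot v=\mathbf A(r(t))v$ for a step function $r$. Approximate $r$ boundedly and almost everywhere by functions in $C_c^\infty(0,L_i)$. The coefficients converge in $L^1$, so the transition matrices converge. By (9), we obtain smooth paths $r_1,\dots,r_J$ whose loops $a_i=u_{\vartheta,r_i}$ satisfy

$$
\frac1J\sum_{i=1}^J\log|M_{a_i}v|\ge2\qquad\text{for all unit }v .
$$

By continuity, for $\vartheta'\in\mathbb K$ near $\vartheta$ the loops $u_{\vartheta',r_i}$ satisfy this inequality with $1$ in place of $2$. A finite cover of $\mathbb K$ gives uniform bounds on their amplitudes and lengths. ∎

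**Remark 3.** Step 3 uses nothing specific to the oscillator. For the system (4), condition (G4) holds at $\vartheta$ as soon as one loop matrix has a real eigenvalue of modulus greater than one, with left eigenvector $l$, and the rows $lM_a$, over all loops at $\vartheta$ bounded by $A$, do not lie in finitely many hyperplanes.

## References

[1] A. Brouste, C. Cai, Controlled drift estimation in fractional diffusion linear systems, *Stoch. Dyn.* 13 (2013).

[2] A. Brouste, M. Kleptsyna, A. Popier, Design for estimation of the drift parameter in fractional diffusion systems, *Stat. Inference Stoch. Process.* 15 (2012).

[3] M. V. Burnashev, K. Sh. Zigangirov, An interval estimation problem for controlled observations, *Probl. Inf. Transm.* 10 (1974).

[4] C. Cai, W. Lv, Experiment design for controlled partially observed fractional diffusion process, arXiv preprint (2016).

[5] D. Dolgopyat, R. Krikorian, On simultaneous linearization of diffeomorphisms of the sphere, *Duke Math. J.* 136 (2007).

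[6] N. Elia, When Bode meets Shannon: control-oriented feedback communication schemes, *IEEE Trans. Automat. Control* 49 (2004).

[7] H. Furstenberg, Noncommuting random products, *Trans. Amer. Math. Soc.* 108 (1963).

[8] I. Hen, N. Merhav, On the threshold effect in the estimation of chaotic sequences, *IEEE Trans. Inform. Theory* 50 (2004).

[9] W. Horbelt, J. Timmer, Asymptotic scaling laws for precision of parameter estimates in dynamical systems, *Phys. Lett. A* 310 (2003).

[10] M. Kleptsyna, A. Le Breton, Statistical analysis of the fractional Ornstein–Uhlenbeck type process, *Stat. Inference Stoch. Process.* 5 (2002).

[11] S. P. Lalley, A. B. Nobel, Denoising deterministic time series, *Dyn. Partial Differ. Equ.* 3 (2006).

[12] N. Littlestone, M. K. Warmuth, The weighted majority algorithm, *Inform. and Comput.* 108 (1994).

[13] H. Mania, M. I. Jordan, B. Recht, Active learning for nonlinear system identification with guarantees, *J. Mach. Learn. Res.* 23 (2022).

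[14] M. Margaliot, G. Langholz, Necessary and sufficient conditions for absolute stability: the case of second-order systems, *IEEE Trans. Circuits Syst. I* 50 (2003).

[15] K. McGoff, S. Mukherjee, N. S. Pillai, Statistical inference for dynamical systems: a review, *Stat. Surv.* 9 (2015).

[16] R. K. Mehra, Optimal input signals for parameter estimation in dynamic systems: survey and new results, *IEEE Trans. Automat. Control* 19 (1974).

[17] N. Musavi, Z. Guo, G. E. Dullerud, Y. Li, Finite sample identification of analytic nonlinear systems, arXiv:2608.29908 (2026).

[18] I. Norros, E. Valkeila, J. Virtamo, An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions, *Bernoulli* 5 (1999).

[19] A. I. Ovseevich, R. Z. Khasminskii, P.-L. Chow, Adaptive design for estimation of unknown parameters in linear systems, *Probl. Inf. Transm.* 36 (2000).

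[20] E. S. Pyatnitskiy, L. B. Rapoport, Criteria of asymptotic stability of differential inclusions and periodic motions of time-varying nonlinear control systems, *IEEE Trans. Circuits Syst. I* 43 (1996).

[21] J. P. M. Schalkwijk, T. Kailath, A coding scheme for additive noise channels with feedback I, *IEEE Trans. Inform. Theory* 12 (1966).

[22] J. Schoukens, L. Ljung, Nonlinear system identification: a user-oriented road map, *IEEE Control Syst. Mag.* 39 (2019).

[23] W. R. Thompson, On the likelihood that one unknown probability exceeds another in view of the evidence of two samples, *Biometrika* 25 (1933).

[24] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[25] S. Walker, N. L. Hjort, On Bayesian consistency, *J. R. Stat. Soc. Ser. B* 63 (2001).
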